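\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Assump}{Assumption}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hA}{\hat{A}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\bZ}{\bar{Z}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{Bias and variance of the POT-flavored Pickands estimator:\\ an elementary proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note derives the bias and variance of Zou's POT-flavored estimator of the Pickands dependence function from one elementary inequality for stationary sequences. The original statement is false as printed. We prove a corrected statement under weaker mixing assumptions, and show by examples that the corrections are needed.
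\end{abstract}

\section{Introduction}

The Block Maxima method and the Peak-Over-Threshold (POT) method are the two standard ways to extract extremes from data. Zou \cite{Zou22} combined them in an estimator that is computed from block maxima but gives extra weight to the largest ones.

Let $X_s=(X_{s,1},X_{s,2})$, $s\in\mathbb Z$, be strictly stationary with continuous margins. Denote by $F_m$, $F_{m,j}$ and $C_m$ the distribution function, the margins and the copula of the coordinate-wise maximum of $X_1,\dots,X_m$. Suppose that $C_m$ converges to an extreme value copula $C_\infty$. Its Pickands dependence function $A_\infty:[0,1]\to[1/2,1]$ is determined by
\begin{equation}\label{eq:pick}
C_\infty(y^{1-t},y^t)=y^{A_\infty(t)},\qquad 0<y\le 1 .
\end{equation}
Estimation of $A_\infty$ goes back to \cite{Pic81}. For madogram-type estimators see \cite{Nav09,Mar17,Bou22}, and for block maxima of time series see \cite{BS14,ZVB21}.

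The main result of \cite{Zou22}, Proposition 3.1 there, expands the bias and the variance of the POT-flavored estimator. Its proof, the only one we know of, imports two ingredients. One is a homogeneity relation for the second-order term of $C_m$, for which it refers to \cite{ZVB21}. The other is the covariance function of the empirical copula, for which it refers to the proof of the functional limit theorem \cite[Theorem 3.1]{BS14}. Here both are replaced by Lemma \ref{lem:key}, whose proof takes a few lines. What remains is a moment calculation for a mean of bounded, asymptotically Beta variables. No result from the papers above is used.

We do not prove the proposition word for word, because in that form it is false. The estimator can have infinite mean, the bias formula omits a term of order $m/n$ and an absolute value, and under serial dependence its constant can be wrong. We give the correct bias in general. We recover the constant of \cite{Zou22} in exactly the range of second-order and mixing exponents in which it is always valid. We recover the variance formula in full generality after a truncation, and without truncation under a necessary and sufficient condition, which we verify for all finitely dependent series.

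Section \ref{sec:est} recalls the estimator, Section \ref{sec:asymp} states the result, and Section \ref{sec:ex} gives the counterexamples. Proofs are collected in the Appendix.

\section{POT-flavored Estimator as a Sample Mean}\label{sec:est}

Fix $t\in[0,1]$ and $c>0$, and write $A=A_\infty(t)$. Cut $X_1,\dots,X_n$ into $k=\lfloor n/m\rfloor$ disjoint blocks of length $m=m_n$, and let
\[
U_{i,j}=F_{m,j}\Big(\max_{(i-1)m<s\le im}X_{s,j}\Big),\qquad
\hat C^\circ_m(u,v)=\frac1k\sum_{i=1}^k\ind(U_{i,1}\le u,\,U_{i,2}\le v).
\]
The estimator analyzed in \cite[Proposition 3.1]{Zou22} is
\[
\hA=\frac1c\Big(\frac1{\bZ}-1\Big),\qquad \bZ=\int_0^1\hat C_m^\circ(y^{c(1-t)},y^{ct})\diff y .
\]
Here $\bZ$ is the average of
\begin{equation}\label{eq:Z}
Z_i=\int_0^1\ind\big(U_{i,1}\le y^{c(1-t)},\,U_{i,2}\le y^{ct}\big)\diff y
=1-\max\Big(U_{i,1}^{\frac1{c(1-t)}},U_{i,2}^{\frac1{ct}}\Big),\qquad i=1,\dots,k,
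\end{equation}
with the convention $u^{1/0}=0$; compare \cite{Nav09} and \cite[Remarks 2.1 and 4.1]{Zou22}. We also use
\[
\tA=\min(\hA,2).
\]
Since $A\le1$, this truncation never increases the estimation error.

\begin{Remark}\label{rem:beta}
By \eqref{eq:pick}, $\Prob(1-Z_1\le y)=C_m(y^{c(1-t)},y^{ct})\to y^{cA}$. Thus $Z_1\in[0,1]$ converges in law to $\mathrm{Beta}(1,cA)$, and
\[
\mu_m:=\Exp Z_1\to\mu:=\frac1{cA+1},\qquad
\Var(Z_1)\to\sigma^2:=\frac{cA}{(cA+1)^2(cA+2)} .
\]
Up to a change of variables, this is the exponential law used by Pickands \cite{Pic81}.
\end{Remark}

\section{Asymptotic Properties}\label{sec:asymp}

Let $\alpha(r)$ be the supremum of $|\Prob(E\cap E')-\Prob(E)\Prob(E')|$ over $E\in\sigma(X_s:s\le0)$ and $E'\in\sigma(X_s:s\ge r)$, and put
\[
\delta(m)=\min_{0\le \ell<m}\{\ell/m+\alpha(\ell+1)\}.
\]

\begin{Assump}\label{as:second}
There are a positive function $a$, regularly varying of order $\rho<0$, and a non-null function $S$ such that $(C_m-C_\infty)/a(m)\to S$ uniformly on $[0,1]^2$.
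\end{Assump}

\begin{Assump}\label{as:mix}
As $n\to\infty$, we have $m\to\infty$, $m=o(n)$ and $(n/m)\alpha(m)\to0$.
\end{Assump}

Assumption \ref{as:second} is that of \cite{Zou22}. Assumption \ref{as:mix} is weaker than its counterpart there, which also requires some $\varrho>0$ and a sequence $\ell\to\infty$ with
\begin{equation}\label{eq:extra}
\ell=o(m),\qquad (n/m+m/\ell)\,\alpha(\ell)\to0,\qquad \alpha(r)=O(r^{-(1+\varrho)}).
\end{equation}
Let $\lambda=(cA+1)/c$ and $h(x)=e^{Ax}S(e^{-(1-t)x},e^{-tx})$, and define
\begin{gather*}
B=-\lambda^2\int_0^\infty h(x)e^{-\lambda x}\diff x,\qquad
V=\frac{(cA+1)^2A}{c(cA+2)},\\
B_0=-S\big(e^{-(1-t)},e^{-t}\big)\,e^{A}\,\Gamma(2-\rho)\Big(\frac{cA+1}{c}\Big)^{\rho}.
\end{gather*}
For an estimator $T$, consider the expansions
\begin{align}
\Exp[T-A]&=a(m)B+\frac mn\,\frac{A(cA+1)}{cA+2}+o\big(a(m)+m/n\big),\label{eq:bias}\\
\Var(T)&=(m/n)V+o(m/n).\label{eq:var}
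\end{align}

\begin{Prop}\label{prop:main}
Let Assumptions \ref{as:second} and \ref{as:mix} hold.
\begin{enumerate}
\item[(i)] $\tA$ satisfies \eqref{eq:bias} and \eqref{eq:var}, and $\Prob(\hA\ne\tA)=o(m/n)$.
\item[(ii)] If $\delta(m)=o(a(m))$, then $B=B_0$. This applies to iid series for every $\rho<0$. It applies to series with $\alpha(r)=O(r^{-(1+\varrho)})$ for every $\rho>-(1+\varrho)/(2+\varrho)$.
\item[(iii)] $\hA$ satisfies \eqref{eq:var} if and only if $\Exp[(\hA-\tA)^2]=o(m/n)$, and then it also satisfies \eqref{eq:bias}. The condition holds whenever $\alpha(r)=0$ for some $r$.
\end{enumerate}
\end{Prop}

\begin{Remark}
In our notation, \cite[Proposition 3.1]{Zou22} asserts that, under the two assumptions and \eqref{eq:extra}, $\hA$ satisfies \eqref{eq:var} and
\begin{equation}\label{eq:zou}
\big|\Exp[\hA-A]\big|=a(m)|B_0|+o(a(m)).
\end{equation}
(It is printed with $-B_0$, which can be negative, in place of $|B_0|$.) Formula \eqref{eq:zou} follows from \eqref{eq:bias} when $B=B_0$ and $m/n=o(a(m))$. The latter holds for block sizes that balance squared bias and variance, since these have $m/n\asymp a(m)^2$.
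\end{Remark}

\begin{Remark}
The last statement of (iii) covers iid series and the moving maxima simulated in \cite{Zou22}. For these, no truncation is needed.
\end{Remark}

\section{Counterexamples}\label{sec:ex}

Throughout this section $t=1/2$ and $C_\infty(u,v)=\min(u,v)$, so that $A=1/2$.

\subsection{Fixed Delay}

Let $X_s=(W_s,W_{s-1})$, where the $W_s$ are iid and uniform on $[0,1]$. Then $\alpha(2)=0$ and $F_m(x,y)=xy\min(x,y)^{m-1}$, so
\[
C_m(u,v)=\min(u,v)\max(u,v)^{1/m}.
\]
Assumption \ref{as:second} holds with $a(m)=1/m$ and $S(u,v)=\min(u,v)\log\max(u,v)$. Hence $h(x)=-x/2$ and $B=1/2$, whereas $B_0=2c/(c+2)$. By Proposition \ref{prop:main}(iii), $\hA$ satisfies \eqref{eq:bias}. With $m=\lfloor n^{1/3}\rfloor$, formula \eqref{eq:zou} therefore fails for all $c\neq2/3$. With $m=\lfloor n^{2/3}\rfloor$ it fails for all $c$, because the term of order $m/n$ dominates.

\subsection{Level-dependent Delay}

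Letting the delay depend on the size of the observation shows that the range of $\rho$ in Proposition \ref{prop:main}(ii) is exact. Let $\Pi$ be a unit-rate Poisson process on $\mathbb R\times(0,\infty)$, let $d(z)=\min(z,1)^{-1-\rho}$, and set
\begin{align*}
X_{s,1}&=-\min\{z:(\tau,z)\in\Pi,\ \tau\in(s-1,s]\},\\
X_{s,2}&=-\min\{z:(\tau,z)\in\Pi,\ \tau+d(z)\in(s-1,s]\}.
\end{align*}

\begin{Prop}\label{prop:delay}
Let $\varrho>0$ and $\rho\le-(1+\varrho)/(2+\varrho)$. Then $\alpha(r)=O(r^{-(1+\varrho)})$, with $\alpha(2)=0$ if $\rho\le-1$. Assumption \ref{as:second} holds with $a(m)=m^\rho$. Moreover, $B_0>0$ and $B=\lambda B_0/(1-\rho)$.
\end{Prop}

Take $m=\lfloor n^{1/2}\rfloor$ if $\rho>-1$ and $m=\lfloor\log n\rfloor$ otherwise, and take $\ell=\lceil m/\log m\rceil$. Then all assumptions of \cite{Zou22} hold, and $m/n=o(a(m))$. Since $\hA\ge\tA$, Proposition \ref{prop:main}(i) contradicts \eqref{eq:zou} as soon as $\lambda>1-\rho$. Note that $B$ is proportional to $\lambda^{1+\rho}$. For $\rho>-1$, a smaller $c$ thus \emph{increases} the leading bias, contrary to \cite[Remark 3.1]{Zou22}.

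\subsection{Random Repetition}

Let $W_s$ be the stationary Markov chain that keeps its value with probability $1/2$ and otherwise draws a new one uniformly from $[0,1]$, as in \cite[Section 4.2]{BS14}. Let $X_s=(W_s,W_{s-1})$.

\begin{Prop}\label{prop:rep}
We have $\alpha(r)\le2^{1-r}$, and Assumption \ref{as:second} holds with $a(m)=1/m$. However, $\Exp\hA=\infty$ for all $n\ge m\ge1$ and $c>0$.
\end{Prop}

The condition in Proposition \ref{prop:main}(iii) therefore cannot be dropped, even under exponential mixing.

\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}

Suppose that $\xi,\eta\in[0,1]$ are functions of $(X_s)_{s\le p}$ and $(X_s)_{s\ge p+r}$, respectively. Writing $\xi=\int_0^1\ind(\xi>x)\diff x$, and likewise for $\eta$, gives the familiar bound
\begin{equation}\label{eq:cov}
|\Cov(\xi,\eta)|\le\alpha(r).
\end{equation}
The next lemma treats adjacent blocks, which have no gap between them. Creating a gap by clipping a block is classical \cite{LLR83,BS14}. The point is that stationarity alone bounds the cost, at all levels at once, because hitting times have nonincreasing probabilities. That fact is well known from the theory of recurrence \cite{Kac47,KL05}.

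\begin{Lemma}\label{lem:key}
Let $D\subset\mathbb R^2$ be a Borel set, let $E_j=\{X_1,\dots,X_j\in D\}$, and let $\eta\in[0,1]$ be a function of $(X_s)_{s>m}$. Then $|\Cov(\ind_{E_m},\eta)|\le\delta(m)$.
\end{Lemma}

\begin{proof}
Let $E_0$ be the sure event. By stationarity,
\[
\Prob(E_{j-1}\setminus E_j)=\Prob(X_0\notin D,\ X_s\in D\text{ for }-j<s<0).
\]
These numbers are nonincreasing in $j$, and their sum is at most $1$. So the last $\ell$ of the first $m$ sum to at most $\ell/m$, that is, $\Prob(E_{m-\ell}\setminus E_m)\le\ell/m$. Replacing $E_m$ by $E_{m-\ell}$ thus changes the covariance by at most $\ell/m$. By \eqref{eq:cov}, $|\Cov(\ind_{E_{m-\ell}},\eta)|\le\alpha(\ell+1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}(i)]
Let $\Delta=\bZ-\mu_m$. As $\alpha$ is nonincreasing, Assumption \ref{as:mix} gives $\alpha(r)\to0$, so $\delta(m)\to0$. Applying Lemma \ref{lem:key} under the integral in \eqref{eq:Z} gives $|\Cov(Z_1,Z_2)|\le\delta(m)$. Non-adjacent blocks are covered by \eqref{eq:cov}. Hence, by Remark \ref{rem:beta},
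\begin{equation}\label{eq:m2}
k\,\Exp\Delta^2=\Var(Z_1)+O\big(\delta(m)+k\alpha(m)\big)\to\sigma^2 .
\end{equation}
For the fourth moment we use the usual count. Expand $k^4\Exp\Delta^4$ into $k^4$ terms $\Exp\prod_{j=1}^4(Z_{i_j}-\mu_m)$, and in each term sort the indices as $i_1\le i_2\le i_3\le i_4$. If $i_2-i_1\ge2$ or $i_4-i_3\ge2$, the term is the covariance of an outer factor with the product of the other three. By \eqref{eq:cov}, it is then at most $2\alpha(m)$. At most $4!\cdot4k^2$ terms remain, each at most $1$. Hence
\begin{equation}\label{eq:m4}
\Exp\Delta^4\le 2\alpha(m)+96/k^2=o(1/k),\qquad
\Exp|\Delta|^3\le(\Exp\Delta^2\,\Exp\Delta^4)^{1/2}=o(1/k).
\end{equation}

Now $\tA=g(\bZ)$, where $g(z)=\min\{(1/z-1)/c,2\}$. Since $g(\mu)=A<2$, there is $\varepsilon>0$ such that, for large $n$, the truncation is inactive on $\{|\Delta|\le\varepsilon\}$. Thus
\begin{equation}\label{eq:tail}
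\Prob(\hA\neq\tA)\le\varepsilon^{-4}\Exp\Delta^4=o(1/k).
\end{equation}
Taylor's theorem on $\{|\Delta|\le\varepsilon\}$ and the boundedness of $g$ elsewhere give
\[
\tA=g(\mu_m)+g'(\mu_m)\Delta+\tfrac12g''(\mu_m)\Delta^2+O(|\Delta|^3),
\]
with a nonrandom constant that does not depend on $n$. The last two terms are $O(\Delta^2)$, so their $L^2$ norm is $o(k^{-1/2})$. By \eqref{eq:m2} and \eqref{eq:m4},
\[
\Var(\tA)=\frac{g'(\mu)^2\sigma^2+o(1)}{k},\qquad
\Exp\tA=g(\mu_m)+\frac{g''(\mu)\sigma^2+o(1)}{2k}.
\]
Here $1/k\sim m/n$, $g'(\mu)=-c\lambda^2$ and $g''(\mu)=2c^2\lambda^3$. This gives \eqref{eq:var} and the second term of \eqref{eq:bias}. Finally, by Assumption \ref{as:second} and the substitution $y=e^{-x/c}$,
\[
\frac{\mu_m-\mu}{a(m)}\to\int_0^1S(y^{c(1-t)},y^{ct})\diff y=\frac1c\int_0^\infty h(x)e^{-\lambda x}\diff x ,
\]
so $g(\mu_m)=A+a(m)B+o(a(m))$.
\end{proof}

For part (ii) we compare two block sizes, as is done for iid data in \cite[Lemma 2.2]{BVZ19}. Integer multiples suffice.

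\begin{proof}[Proof of Proposition \ref{prop:main}(ii)]
Fix an integer $r\ge1$. Splitting off one block at a time with Lemma \ref{lem:key} gives $|F_{rm}-F_m^r|\le r\delta(m)$ and $|F_{rm,j}-F_{m,j}^r|\le r\delta(m)$ everywhere. Evaluate these at a point where the margins of $F_m$ equal $u,v\in(0,1]$, allowing the coordinate $+\infty$. Since copulas are $1$-Lipschitz in each argument,
\[
|C_{rm}(u^r,v^r)-C_m(u,v)^r|\le3r\delta(m)=o(a(m)).
\]
Subtract $C_\infty(u^r,v^r)=C_\infty(u,v)^r$ from both terms, divide by $a(m)$, and let $m\to\infty$:
\[
r^\rho S(u^r,v^r)=r\,C_\infty(u,v)^{r-1}S(u,v).
\]
For $(u,v)=(e^{-(1-t)x},e^{-tx})$ this reads $h(rx)=r^{1-\rho}h(x)$. Hence $h(x)=h(1)x^{1-\rho}$ for rational $x>0$. This extends to all $x>0$, because $S$ is a uniform limit of continuous functions. The Gamma integral now gives $B=-h(1)\Gamma(2-\rho)\lambda^\rho=B_0$.

For iid series, $\ell=0$ shows that $\delta(m)=0$. If $\alpha(r)=O(r^{-(1+\varrho)})$, then $\ell=\lfloor m^{1/(2+\varrho)}\rfloor$ shows that $\delta(m)=O(m^{-(1+\varrho)/(2+\varrho)})$, while $a(m)=m^{\rho+o(1)}$.
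\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}(iii)]
Let $R=\hA-\tA\ge0$. By Cauchy--Schwarz and \eqref{eq:tail}, $(\Exp R)^2\le o(1/k)\,\Exp R^2$. If $\Exp R^2=o(1/k)$, then $\Exp R=o(1/k)$, and both expansions pass from $\tA$ to $\hA$. Conversely, suppose that $\hA$ satisfies \eqref{eq:var}. Since $\Cov(\tA,R)=(2-\Exp\tA)\Exp R\ge0$,
\[
(1-o(1))\,\Exp R^2\le\Var(R)\le\Var(\hA)-\Var(\tA)=o(1/k).
\]

Finally, suppose that $\alpha(m)=0$ for large $n$. Then the $N=\lceil k/2\rceil$ variables $Z_i$ with odd $i$ are iid, and $2\bZ$ is at least their geometric mean. For $N\ge16$, Jensen's inequality gives
\[
\Exp(2\bZ)^{-8}\le\big(\Exp Z_1^{-8/N}\big)^N\le\big(\Exp Z_1^{-1/2}\big)^{16}
\le\Big(2\int_0^1(1-u^{1/c})^{-1/2}\diff u\Big)^{16}<\infty,
\]
where we used $Z_1\ge\min_j(1-U_{1,j}^{1/c})$. As $R\le1/(c\bZ)$, we get $\Exp R^8=O(1)$. Also $\Prob(R>0)=O(k^{-2})$ by \eqref{eq:m4} and \eqref{eq:tail}. Hence $\Exp R^2\le(\Exp R^8)^{1/4}\Prob(R>0)^{3/4}=O(k^{-3/2})$.
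\end{proof}

The two remaining proofs concern only the counterexamples.

\begin{proof}[Proof of Proposition \ref{prop:delay}]
The series is stationary because $\Pi$ is invariant under time shifts. Let $r\ge1$. Only points in $G=\{(\tau,z):r-d(z)<\tau\le0\}$ can affect both $(X_s)_{s\le0}$ and $(X_s)_{s>r}$, and deleting them makes these two families independent. Hence
\[
\alpha(r+1)\le3\,\Prob(\Pi\cap G\ne\emptyset)\le3\int_0^\infty(d(z)-r)_+\diff z .
\]
The integral vanishes if $\rho\le-1$. Otherwise it is at most $r^{\rho/(1+\rho)}/|\rho|$, and $\rho/(1+\rho)\le-(1+\varrho)$.

The void probabilities of $\Pi$ give $F_{m,j}(-x/m)=e^{-x}$ and, for $0\le x\le y$,
\[
C_m(e^{-x},e^{-y})=C_m(e^{-y},e^{-x})=e^{-y-J_m(x)},\qquad J_m(x)=\int_0^{x/m}\min\{d(z),m\}\diff z .
\]
Substituting $z=w/m$ yields
\[
m^{-\rho}J_m(x)=\int_0^x\min\{\min(w,m)^{-1-\rho},m^{-\rho}\}\diff w .
\]
The integrand tends to $w^{-1-\rho}$ and is at most $1+w^{-1-\rho}$. So $m^{-\rho}J_m(x)$ tends to $x^{-\rho}/|\rho|$ locally uniformly, and is at most $x+x^{-\rho}/|\rho|$. As $e^{-y}\le e^{-x}$, it follows that
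\[
m^{-\rho}\{C_m(e^{-x},e^{-y})-e^{-y}\}\to-e^{-y}x^{-\rho}/|\rho|
\]
uniformly in $0\le x\le y$. This is Assumption \ref{as:second}, with $h(x)=h(1)x^{-\rho}$ and $h(1)=-2^\rho/|\rho|<0$. Hence $B_0>0$ and $B=-h(1)\Gamma(1-\rho)\lambda^{1+\rho}=\lambda B_0/(1-\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rep}]
Given $(W_s)_{s\le0}$, the law of $W_{r-1}$ is within total variation distance $2^{1-r}$ of the uniform law. The Markov property then gives $\alpha(r)\le2^{1-r}$.

For $x\in[0,1]$ let $q=(1+x)/2$, so that $F_{m,j}(x)=xq^{m-1}$. By the Markov property and reversibility,
\[
C_m(u,v)=C_m(v,u)=uq\qquad\text{for }0<u\le v=xq^{m-1}.
\]
Since $v\le q^m$, we have $0\le m(1-q)\le-\log v$. Fix $\varepsilon>0$. Uniformly in $v\ge\varepsilon$, we get $1-x=2(1-q)=O(1/m)$, and so
\[
\log v=\log x+(m-1)\log q=m(q-1)+O(1/m).
\]
For $v<\varepsilon$, both $mu(1-q)$ and $u|\log v|$ are at most $v|\log v|$, which is small with $\varepsilon$. Hence Assumption \ref{as:second} holds with $a(m)=1/m$ and $S(u,v)=\min(u,v)\log\max(u,v)$.

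With probability $2^{-n}$, independently of $W_0$, no new value is drawn at times $1,\dots,n$. On this event every $U_{i,j}$ is at least $W_0^m$, so $\bZ\le1-W_0^{2m/c}$. As $\int_0^1(1-w^{2m/c})^{-1}\diff w=\infty$, we conclude that $\Exp\hA=\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Zou22} N. Zou, ``POT-flavored estimator of Pickands dependence function,'' arXiv:2202.05935, 2022.

\bibitem{Pic81} J. Pickands III, ``Multivariate extreme value distributions,'' \emph{Bulletin of the International Statistical Institute}, vol. 49, pp. 859--878, 1981.

\bibitem{Nav09} P. Naveau, A. Guillou, D. Cooley, and J. Diebolt, ``Modelling pairwise dependence of maxima in space,'' \emph{Biometrika}, vol. 96, no. 1, pp. 1--17, 2009.

\bibitem{Mar17} G. Marcon, S. Padoan, P. Naveau, P. Muliere, and J. Segers, ``Multivariate nonparametric estimation of the Pickands dependence function using Bernstein polynomials,'' \emph{Journal of Statistical Planning and Inference}, vol. 183, pp. 1--17, 2017.

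\bibitem{Bou22} A. Boulin, E. Di Bernardino, T. Lalo\"e, and G. Toulemonde, ``Non-parametric estimator of a multivariate madogram for missing-data and extreme value framework,'' arXiv:2112.13575.

\bibitem{BS14} A. B\"ucher and J. Segers, ``Extreme value copula estimation based on block maxima of a multivariate stationary time series,'' \emph{Extremes}, vol. 17, no. 3, pp. 495--528, 2014.

\bibitem{ZVB21} N. Zou, S. Volgushev, and A. B\"ucher, ``Multiple block sizes and overlapping blocks for multivariate time series extremes,'' \emph{The Annals of Statistics}, vol. 49, no. 1, pp. 295--320, 2021.

\bibitem{LLR83} M. R. Leadbetter, G. Lindgren, and H. Rootz\'en, \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, 1983.

\bibitem{Kac47} M. Kac, ``On the notion of recurrence in discrete stochastic processes,'' \emph{Bulletin of the American Mathematical Society}, vol. 53, pp. 1002--1010, 1947.

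\bibitem{KL05} M. Kupsa and Y. Lacroix, ``Asymptotics for hitting times,'' \emph{The Annals of Probability}, vol. 33, no. 2, pp. 610--619, 2005.

\bibitem{BVZ19} A. B\"ucher, S. Volgushev, and N. Zou, ``On second order conditions in the multivariate block maxima and peak over threshold method,'' arXiv:1808.10828, 2018.

\end{thebibliography}
\end{document}
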